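\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\e}{\varepsilon}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}

\title{Sharp gradient rates for inertial dynamics combining\\
Tikhonov regularization with Hessian-driven damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For convex minimization in a Hilbert space, we determine how fast the gradients vanish along the Tikhonov regularized inertial system with Hessian-driven damping of Attouch, Balhag, Chbani and Riahi. For the Tikhonov parameter $t^{-r}$, $r<2$, their estimate gives the rate $o(t^{-3r/4})$ in quadratic mean. We prove that, for $0<r\le 2$, the exact worst-case exponent is $\min(r,1+r/4)$ in quadratic mean and $\min(r,1)$ pointwise. So no such power law goes beyond the exponent $3/2$ known for the high-resolution model of Nesterov's method. We then pass this barrier. With a Tikhonov parameter that has plateaus, the same system reaches gradients of order $(\ln t/t)^2$. If the viscous friction is also modified on the plateaus, the smallest gradient up to time $t$ is $\cO(1/t^2)$, while the values converge at the rate $o(1/t^2)$ and the trajectory converges strongly to the minimum norm minimizer. No parameter depends on the objective function.
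\end{abstract}

\noindent\textbf{Keywords} Convex optimization; damped inertial dynamics; gradient norm; Hessian-driven damping; minimum norm solution; Tikhonov regularization; worst-case rates.

\smallskip
\noindent\textbf{Mathematics Subject Classification} 37N40, 46N10, 65K05, 65K10, 90C25.

\section{Introduction}

We work in a real Hilbert space $\cH$ and seek to minimize a convex differentiable function $f:\cH\to\R$. For this purpose, Attouch, Balhag, Chbani and Riahi \cite{ABCR2} proposed the dynamic
\[
{\rm(TRISH)}\qquad \ddot x(t)+\delta\sqrt{\e(t)}\,\dot x(t)+\beta\nabla^2f(x(t))\dot x(t)+\nabla f(x(t))+\e(t)x(t)=0,
\]
where $\beta,\delta>0$. They obtained three properties for it: a rate for the values, a rate for the gradients, and strong convergence to the minimum norm minimizer. This paper is about the second property. We find the exact rate of the gradients, and we show how to speed it up while keeping the other two properties.

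Our standing assumptions are
\[
(\mathcal A)\ \begin{cases}
f \text{ is convex and differentiable, and } \nabla f \text{ is Lipschitz on bounded sets;}\\
\argmin f\neq\emptyset, \text{ and } x^* \text{ is its element of least norm;}\\
\e:[t_0,+\infty[\,\to\,]0,+\infty[ \text{ is locally Lipschitz, nonincreasing, and tends to } 0.
\end{cases}
\]
We read $\nabla^2f(x)\dot x$ as $\frac{d}{dt}\nabla f(x)$, so that $f$ need not be $\cC^2$ as it is in \cite{ABCR2}. A trajectory is a $\cC^1$ curve with locally Lipschitz derivative that satisfies the equation almost everywhere. We write $x_\epsilon$ for the minimizer of $f+\frac\epsilon2\|\cdot\|^2$. Gradients will be measured pointwise and by their quadratic mean
\[
\cM(t):=\Big(\frac1t\int_t^{2t}\|\nabla f(x(s))\|^2ds\Big)^{1/2}\ \ge\ \min_{s\in[t,2t]}\|\nabla f(x(s))\|.
\]

\subsection{The role of the Tikhonov term}

The friction $\delta\sqrt{\e(t)}$ was introduced, for $\beta=0$, by Attouch and L\'aszl\'o \cite{AL}. Strong convergence of the whole trajectory to $x^*$ for $\e(t)=t^{-r}$, $r<2$, is due to \cite{ABCR1}. L\'aszl\'o \cite{L1} then let the exponents of the friction and of the regularization vary independently. The critical case $r=2$, $\delta>3$ was recently settled for $\beta=0$ by Li, He and Xiao \cite{LHX}. They also obtain the rate $o(t^{-r})$ for the values.

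For $\beta>0$, the model result of \cite{ABCR2} takes $\e(t)=t^{-r}$, $r<2$, $\delta>2$, and asserts that
\begin{equation}\label{old}
\begin{gathered}
f(x(t))-\min f=\cO(t^{-r}),\qquad \|x(t)-x_{\e(t)}\|^2=\cO(t^{\frac r2-1}),\\
\int_{t_0}^{+\infty}t^{\frac{3r}2-1}\|\nabla f(x(t))\|^2dt<+\infty .
\end{gathered}
\end{equation}
The last estimate gives $\cM(t)=o(t^{-3r/4})$.

\subsection{The role of the Hessian term}

Hessian-driven damping dissipates energy at a rate proportional to the squared gradient. With the friction $\delta/t$, $\delta>3$, this gives $\int t^2\|\nabla f(x(t))\|^2dt<+\infty$, hence $\cM(t)=o(t^{-3/2})$. See \cite{APR,SDJS}, and \cite{BCL} for a rapidly vanishing Tikhonov term. With the friction $\delta/t^q$, $q<1$, and implicit Hessian damping, L\'aszl\'o \cite{L2} obtains the weight $t^{2q}$ together with strong convergence when $\max(q+\frac12,2q)<r<q+1$. We know of no result that combines strong convergence to $x^*$ with a gradient exponent above $3/2$ when $\beta$ is constant. Constant $\beta$ is the regime that models explicit gradient methods \cite{SDJS}. The fast dynamics of \cite{ACR,BN} rely instead on time scaling or on an unbounded coefficient of geometric damping.

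For algorithms, the best possible order of the gradient norm after $n$ steps is $n^{-2}$ \cite{Nem}. Nesterov \cite{Nes} reached it up to logarithms by a fixed Tikhonov regularization. The logarithms disappear if an accelerated method is followed by the method OGM-G of Kim and Fessler \cite{KF}, as observed in \cite{NGGD}. These constructions fix the accuracy or the horizon in advance; see \cite{VG} for the limits of horizon-free guarantees. Both ideas are used in Section \ref{sec:cases}.

\subsection{Two model results}

\begin{theorem}\label{thm:model1}
Let $\e(t)=t^{-r}$ and $\beta>0$. Suppose that $0<r<2$ and $\delta>0$, or that $r=2$ and $\delta>3$. Every trajectory of {\rm(TRISH)} satisfies:
\begin{itemize}
\item[i)] $x(t)\to x^*$ strongly, $\ f(x(t))-\min f=o(t^{-r})$, and $\ \|x(t)-x_{\e(t)}\|^2=\cO(t^{r-2})$;
\item[ii)] $\|\nabla f(x(t))+t^{-r}x(t)\|=\cO(1/t)\ $ and $\ \displaystyle\int_{t_0}^{+\infty}t^{1+\frac r2}\|\nabla f(x(t))+t^{-r}x(t)\|^2dt<+\infty$;
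\item[iii)] $\|\nabla f(x(t))\|=\cO\big(t^{-\min(r,1)}\big)\ $ and $\ \cM(t)=\cO\big(t^{-\min(r,\,1+\frac r4)}\big)$.
\end{itemize}
For each such choice of $r,\beta,\delta$, none of the exponents in ii) and iii) can be improved, even if $f$ is required to be $\cC^2$ with a globally Lipschitz gradient.
\end{theorem}

Each estimate in \eqref{old} is improved. The convergence of trajectories and values in i) is the counterpart for $\beta>0$ of \cite{LHX}. Our main contribution is ii), iii) and their sharpness. Note that $\min(r,1+\frac r4)>\frac{3r}4$ for all $r<2$, and that this exponent never exceeds $3/2$. To go further we leave the power laws.

\begin{theorem}\label{thm:model2}
Let $\beta>0$. The following coefficients can be chosen independently of $f$.
\begin{itemize}
\item[i)] For each $\delta>0$ there is a parameter $\e(t)\asymp(\ln t/t)^2$ such that every trajectory of {\rm(TRISH)} converges strongly to $x^*$, with
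\[
f(x(t))-\min f=o\Big(\frac{\ln^2t}{t^2}\Big),\qquad \min_{s\le t}\|\nabla f(x(s))\|=\cO\Big(\frac{\ln^2t}{t^2}\Big).
\]
\item[ii)] There are a parameter $\e(t)\asymp t^{-2}$ and a bounded friction $\gamma(t)>0$ such that, when $\gamma$ replaces $\delta\sqrt\e$ in {\rm(TRISH)}, every trajectory converges strongly to $x^*$, with
\[
f(x(t))-\min f=o\Big(\frac1{t^2}\Big),\qquad \min_{s\le t}\|\nabla f(x(s))\|=\cO\Big(\frac1{t^2}\Big).
\]
\end{itemize}
\end{theorem}

\subsection{Contents}

Section \ref{sec:lyap} gives the Lyapunov analysis for a general $\e(\cdot)$. Section \ref{sec:cases} applies it to power laws and to parameters with plateaus, which proves the estimates of Theorems \ref{thm:model1} and \ref{thm:model2}. Section \ref{sec:sharp} proves the sharpness claim. Existence of trajectories is checked in Section \ref{sec:exist}, and Section \ref{sec:concl} lists open questions.

\section{Lyapunov analysis for a general Tikhonov parameter}\label{sec:lyap}

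\subsection{Idea of the proof}

As in \cite{ABCR2}, we treat a family of systems indexed by $p\in[0,1]$:
\begin{equation}\label{sys}
\ddot x+\gamma(t)\dot x+\beta\frac{d}{dt}\big[\nabla f(x)+p\,\e(t)x\big]+\nabla f(x)+\e(t)x=0 .
\end{equation}
Unless otherwise stated, $\gamma=\delta\sqrt\e$. Then $p=0$ is (TRISH), and $p=1$ is the variant (TRISHE) of \cite{ABCR2}. All our results hold for every $p\in[0,1]$. Omitting the variable $t$, we set
\begin{gather*}
\tau=\e^{-1/2},\qquad \zeta=\ln\tau,\qquad \varphi_t=f+\frac{\e(t)}2\|\cdot\|^2,\qquad z=x_{\e(t)},\qquad u=x-z,\\
g=\nabla\varphi_t(x),\qquad y=\dot x+\beta g,\qquad F=\varphi_t(x)-\varphi_t(z),\qquad W=F+\frac12\|y\|^2 .
\end{gather*}
Then \eqref{sys} is equivalent to
\begin{equation}\label{first}
\dot x=y-\beta g,\qquad \dot y=-\big(\gamma-\beta(1-p)\e\big)(y-\beta g)-g+\beta(1-p)\dot\e\,x .
\end{equation}
Since $\varphi_t$ is $\e$-strongly convex,
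\begin{equation}\label{sc}
\|u\|^2\le2\tau^2F,\qquad F\le\ps gu .
\end{equation}

The time dependence of $\varphi_t$ produces the term $\frac12|\dot\e|(\|z\|^2-\|x\|^2)$ in $\dot F$. In \cite{ABCR2} this term is bounded by $\frac12|\dot\e|\|x^*\|^2$, which is not integrable after division by $\e$. We compare $x$ with an \emph{earlier} point of the viscosity curve $\epsilon\mapsto x_\epsilon$. This replaces $\|x^*\|^2$ by an increment of the bounded monotone function
\[
N(\sigma):=\|x_{\exp(-2\sigma)}\|^2,\qquad\text{for which } N(\zeta(t))=\|z(t)\|^2 .
\]
Such increments are integrable, and this is what yields the sharp weight.

\begin{definition}
The parameter $\e(\cdot)$ satisfies condition (H) if there is $\ell\in\,]0,\delta/3[$ such that $\dot\tau(t)\le\ell$ for almost every large $t$.
\end{definition}

\begin{remark}
The hypothesis $(\mathcal H_p)$ of the main theorem of \cite{ABCR2} implies $\dot\tau\le\min(2\lambda-\delta,\frac{\delta-\lambda}2)\le\frac\delta5$ for some $\lambda$. It is therefore stronger than (H). That theorem also assumes $\delta>2\sqrt{1-p}$, which we do not need.
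\end{remark}

\subsection{Preparatory results}

We use the classical facts that $\|x_\epsilon\|\le\|x^*\|$ and that $x_\epsilon\to x^*$ strongly as $\epsilon\to0$ \cite{Att}. Item i) below comes from \cite{ABCR1}.

\begin{lemma}\label{lem:visc}
\begin{itemize}
\item[i)] The curve $z$ is locally Lipschitz, and almost everywhere
\[
\frac{d}{dt}\varphi_t(z)=\frac{\dot\e}2\|z\|^2,\qquad \tau\|\dot z\|^2\le\dot\tau\,\frac{d}{dt}\|z\|^2 .
\]
\item[ii)] $N$ is nondecreasing and $4\|x^*\|^2$-Lipschitz, and $0\le N\le\|x^*\|^2$.
\item[iii)] For every $h>0$, $\quad\|z\|^2-\|x\|^2\le N(\zeta)-N(\zeta-h)+\tau^2F/h$.
\end{itemize}
\end{lemma}

\begin{proof}
i) We have $\nabla f(x_\epsilon)=-\epsilon x_\epsilon$, so the monotonicity of $\nabla f$ gives
\[
\epsilon\|x_{\epsilon'}-x_\epsilon\|^2\le(\epsilon-\epsilon')\ps{x_{\epsilon'}}{x_{\epsilon'}-x_\epsilon}.
\]
Hence $z$ is locally Lipschitz and $\e\|\dot z\|^2\le-\dot\e\ps z{\dot z}$. This is the stated inequality, because $-\dot\e/\e=2\dot\tau/\tau$. The difference quotient of $\epsilon\mapsto\min(f+\frac\epsilon2\|\cdot\|^2)$ between $\epsilon$ and $\epsilon'$ lies between $\frac12\|x_\epsilon\|^2$ and $\frac12\|x_{\epsilon'}\|^2$, which gives the equality.

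ii) Apply i) with $\tau(t)=e^t$. We get $\|\dot z\|^2\le N'=2\ps z{\dot z}$. Thus $\|\dot z\|\le2\|x^*\|$ and $0\le N'\le4\|x^*\|^2$.

iii) Let $\mu=(e^{2h}-1)\e\ge2h/\tau^2$, and let $\tilde z$ minimize $\varphi_t+\frac\mu2\|\cdot\|^2$. Then $\|\tilde z\|^2=N(\zeta-h)$ and
\[
\frac\mu2\big(\|\tilde z\|^2-\|x\|^2\big)\le\varphi_t(x)-\varphi_t(\tilde z)\le F. \qedhere
\]
\end{proof}

Assume (H) from now on, and let $t$ be large. Following Attouch and Cabot \cite{AC}, we use the time scale
\[
\Gamma(t)=\int_t^{+\infty}Q_t(s)\,ds,\qquad Q_t(s)=\exp\Big(-\int_t^s\frac{\delta}{\tau}\Big).
\]
We have $(\tau Q_t)'=-(\delta-\dot\tau)Q_t$. Since $\tau$ grows at most linearly, $\int^{+\infty}1/\tau=+\infty$, and so $\tau Q_t\to0$. Integrating, we get
\begin{equation}\label{Gamma}
\frac\tau\delta\le\Gamma\le\frac{\tau}{\delta-\ell},\qquad \dot\Gamma=\frac{\delta}{\tau}\Gamma-1\le\frac{\ell}{\delta-\ell}<\frac12 .
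\end{equation}
Let $\lambda$ be the midpoint of $]1,\frac{\delta-\ell}{2\ell}[$. Our energy is
\[
E:=\lambda\Gamma^2W+\Gamma\ps uy+\frac12\|u\|^2=\lambda\Gamma^2F+\frac{\lambda-1}2\Gamma^2\|y\|^2+\frac12\|u+\Gamma y\|^2 .
\]
By \eqref{sc} and \eqref{Gamma}, there is $C_1=C_1(\delta,\ell)$ such that
\begin{equation}\label{equiv}
C_1^{-1}\tau^2W\le E\le C_1\tau^2W .
\end{equation}

\begin{lemma}\label{lem:cons}
Suppose that $E(t)\to0$. Then $x(t)\to x^*$ strongly and $f(x(t))-\min f=o(\e(t))$. Moreover, there is $L\ge1$ such that, for all $t$ and all $0<h\le1/L$,
\begin{equation}\label{descent}
\varphi_t(x-hg)\le\varphi_t(x)-\frac h2\|g\|^2,\qquad\text{and so}\qquad\|g\|^2\le2LF .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{equiv}, $F=o(\e)$. By \eqref{sc}, $u\to0$, so $x\to x^*$. Since $\varphi_t(z)\le\varphi_t(x^*)$,
\[
f(x)-\min f\le F+\frac\e2\big(\|x^*\|^2-\|x\|^2\big)=o(\e).
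\]
The curves $x$ and $x-g$ stay in a ball, on which the maps $\nabla\varphi_t$ have a common Lipschitz constant $L\ge1$. Then \eqref{descent} is the descent lemma.
\end{proof}

\subsection{Main theorem and its proof}

The basic inequality is local in time. We state it for a general friction, as this is needed in Section \ref{sec:pulse}.

\begin{proposition}\label{prop:lyap}
Assume $(\mathcal A)$ and {\rm(H)}, and let $x$ be a trajectory of \eqref{sys} with $\gamma$ measurable and locally bounded. There are a time $t_1$ and constants $\kappa,M,C>0$, the constants depending only on $\beta,\delta,\ell$, such that
\begin{equation}\label{lyap}
\dot E+\frac\kappa\tau E+\kappa\tau^2\|g\|^2\le C\,G
\end{equation}
at almost every $t\ge t_1$ where $\gamma(t)=\delta/\tau(t)$. Here
\[
G:=\frac{\dot\tau}{\tau}\big[N(\zeta)-N(\zeta-M\dot\tau)\big]+\dot\tau\,\frac{d}{dt}\big[N(\zeta)-\|x^*\|^2\e\big].
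\]
Almost everywhere on $[t_1,+\infty[$ we have
\begin{equation}\label{Gpoint}
0\le G\le C\|x^*\|^2\,\dot\tau^2/\tau .
\end{equation}
If $\dot\tau\le m\le\ell$ on an interval $[a,b]\subset[t_1,+\infty[$, then
\begin{equation}\label{Gint}
\int_a^bG\le Cm\Big[N(\zeta(b))-N(\zeta(a)-M\ell)+\|x^*\|^2\big(\e(a)-\e(b)\big)\Big].
\end{equation}
In particular $G\in L^1(t_1,+\infty)$.
\end{proposition}

\begin{proof}
In this proof $C$ depends only on $\beta,\delta,\ell$, and $t$ is so large that $\tau\ge1$. By \eqref{first},
\[
\dot y=-\gamma y-g+R,\qquad R:=\beta\gamma g+\beta(1-p)\big(\e(y-\beta g)+\dot\e x\big).
\]
Lemma \ref{lem:visc} i) and the relation $\dot\Gamma=\gamma\Gamma-1$ give
\begin{align*}
\dot W&=-\beta\|g\|^2-\gamma\|y\|^2+\ps Ry+\frac{\dot\tau}{\tau^3}\big(\|z\|^2-\|x\|^2\big),\\
\frac{d}{dt}\Big(\Gamma\ps uy+\frac12\|u\|^2\Big)&=\Gamma\|y\|^2-\Gamma\ps gu+\Gamma\ps Ru-\ps{\beta g+\dot z}{u+\Gamma y}.
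\end{align*}
Therefore
\begin{equation}\label{Edot}
\dot E=\Gamma\big(2\lambda\dot\Gamma F-\ps gu\big)-(\lambda-1)\Gamma\|y\|^2-\lambda\beta\Gamma^2\|g\|^2+I_1+I_2,
\end{equation}
where
\[
I_1=\lambda\Gamma^2\frac{\dot\tau}{\tau^3}\big(\|z\|^2-\|x\|^2\big),\qquad
I_2=\ps R{\lambda\Gamma^2y+\Gamma u}-\ps{\beta g+\dot z}{u+\Gamma y}.
\]

$\bullet$ By \eqref{sc} and \eqref{Gamma}, the sum of the first two terms of \eqref{Edot} is at most $-4\nu\tau W$, where
\[
4\nu:=\frac1\delta\min\Big(1-\frac{2\lambda\ell}{\delta-\ell},\ 2(\lambda-1)\Big)>0 .
\]

$\bullet$ Put $M=\lambda/(\nu(\delta-\ell)^2)$. If $\dot\tau=0$, then $I_1=0$. Otherwise we apply Lemma \ref{lem:visc} iii) with $h=M\dot\tau$. In both cases
\[
I_1\le\nu\tau W+C\frac{\dot\tau}{\tau}\big[N(\zeta)-N(\zeta-M\dot\tau)\big].
\]

$\bullet$ We have $\|y\|\le\sqrt{2W}$, $\|u\|\le\tau\sqrt{2W}$, $\|x\|\le\|u\|+\|x^*\|$ and $\dot\e=-2\dot\tau/\tau^3$. Hence
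\[
\|R\|\le C\Big(\frac{\|g\|}{\tau}+\frac{\sqrt W}{\tau^2}+\|x^*\|\frac{\dot\tau}{\tau^3}\Big).
\]
Young's inequality then gives
\begin{align*}
I_2&\le CW+C\tau\sqrt W\Big(\|g\|+\|\dot z\|+\|x^*\|\frac{\dot\tau}{\tau^2}\Big)\\
&\le\frac{\lambda\beta}2\Gamma^2\|g\|^2+(\nu\tau+C)W+C\big(\tau\|\dot z\|^2-\|x^*\|^2\dot\tau\dot\e\big).
\end{align*}

Choose $t_1$ such that $\nu\tau(t_1)$ exceeds this constant $C$. Adding the three estimates and using Lemma \ref{lem:visc} i), we obtain
\[
\dot E+\nu\tau W+\frac{\lambda\beta}2\Gamma^2\|g\|^2\le CG .
\]
By \eqref{Gamma} and \eqref{equiv}, this proves \eqref{lyap}.

The bound \eqref{Gpoint} follows from Lemma \ref{lem:visc} ii) and $\dot\zeta=\dot\tau/\tau$. For \eqref{Gint}, the second term of $G$ is at most $m$ times the derivative of a nondecreasing function. Since $N$ is nondecreasing, the integral of the first term is at most
\begin{align*}
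\int_{\zeta(a)}^{\zeta(b)}\big[N(\sigma)-N(\sigma-Mm)\big]d\sigma&=\int_0^{Mm}\big[N(\zeta(b)-\sigma)-N(\zeta(a)-\sigma)\big]d\sigma\\
&\le Mm\big[N(\zeta(b))-N(\zeta(a)-M\ell)\big].\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:main}
Assume $(\mathcal A)$ and {\rm(H)}, and let $\gamma=\delta\sqrt\e$. Along every trajectory of \eqref{sys}, $E(t)\to0$, $x(t)\to x^*$ strongly, and
\[
f(x(t))-\min f=o(\e(t)),\qquad \|g(t)\|=o\big(\sqrt{\e(t)}\big),\qquad \int_{t_0}^{+\infty}\frac{\|g(t)\|^2}{\e(t)}\,dt<+\infty .
\]
\end{theorem}

\begin{proof}
Since $E\ge0$ and $G$ is integrable, \eqref{lyap} shows that $E$ has a finite limit, and that $E/\tau$ and $\tau^2\|g\|^2$ are integrable. As $1/\tau$ is not integrable, the limit is $0$. Lemma \ref{lem:cons} and \eqref{equiv} give the other claims.
\end{proof}

\section{Particular cases}\label{sec:cases}

In this section, constants denoted by $C$ may depend on $f$ and on the trajectory.

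\subsection{Power laws}

\begin{theorem}\label{thm:power}
Let $\e(t)=t^{-r}$ and $t_0>0$, with $0<r<2$ and $\delta>0$, or $r=2$ and $\delta>3$. Every trajectory of \eqref{sys} satisfies i), ii) and iii) of Theorem \ref{thm:model1}. More precisely, with $c_r=(\int_1^2s^{-2r}ds)^{1/2}$,
\begin{equation}\label{Mexact}
\lim_{t\to+\infty}t^r\cM(t)=c_r\|x^*\|\ \text{ if } r\le\tfrac43,\qquad
\int_{t_0}^{+\infty}t^{1+\frac r2}\|\nabla f(x(t))\|^2dt<+\infty\ \text{ if } r>\tfrac43 .
\end{equation}
\end{theorem}

\begin{proof}
Here $\tau=t^{r/2}$ and $\dot\tau=\frac r2t^{r/2-1}$. So (H) holds and Theorem \ref{thm:main} applies. For large $t$ we have $(2-r)/t\le\kappa/(2\tau)$, including when $r=2$.

a) By \eqref{lyap} and \eqref{Gpoint}, for large $t$,
\[
\frac{d}{dt}\big(t^{2-r}E\big)\le\frac1\tau\Big(C-\frac\kappa2\,t^{2-r}E\Big).
\]
Thus $t^{2-r}E$ is bounded, that is, $W=\cO(t^{-2})$. From \eqref{sc} and \eqref{descent} we get $\|u\|^2=\cO(t^{r-2})$ and $\|g\|=\cO(1/t)$.

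b) In the same way, for large $t$,
\begin{equation}\label{weighted}
\frac{d}{dt}\big(t^{1-\frac r2}E\big)+\kappa\,t^{1+\frac r2}\|g\|^2\le C\,t^{1-\frac r2}G .
\end{equation}
For large $j$, apply \eqref{Gint} on $[2^j,2^{j+1}]$ with $m=\dot\tau(2^j)$. On this interval $t^{1-r/2}\le C/m$. Writing $\zeta_j=\frac{jr}2\ln2$, we get
\[
\int_{2^j}^{2^{j+1}}t^{1-\frac r2}G\,dt\le C\big[N(\zeta_{j+1})-N(\zeta_j-M\ell)+2^{-jr}\big].
\]
The intervals $[\zeta_j-M\ell,\zeta_{j+1}]$ have bounded overlap, and $N$ is bounded and monotone. So the right side is summable in $j$. Integrating \eqref{weighted} gives $\int^{+\infty}t^{1+r/2}\|g\|^2dt<+\infty$.

c) By b), the quadratic mean of $\|g\|$ on $[t,2t]$ is $o(t^{-1-r/4})$. We also have $\nabla f(x)=g-t^{-r}x$ and $x\to x^*$. This gives iii) and \eqref{Mexact}, because $r\le1+\frac r4$ exactly when $r\le\frac43$, and $t^{1+\frac r2-2r}$ is integrable at infinity exactly when $r>\frac43$.
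\end{proof}

\subsection{A Tikhonov parameter with plateaus}

The term $G$ vanishes wherever $\e$ is constant. This allows us to repeat Nesterov's regularization argument \cite{Nes} on every dyadic interval. Given $K>0$, take a nondecreasing Lipschitz function $\tau>0$ such that
\begin{equation}\label{plateau}
\dot\tau\le\frac\delta4,\qquad\tau(t)=\frac{2^k}{Kk}\quad\text{for } t\in\big[\tfrac54\,2^k,\,2^{k+1}\big]\text{ and all large }k .
\end{equation}
Such functions exist, even of class $\cC^\infty$, since $2^k/(Kk)=o(2^k)$. They satisfy $\e(t)\asymp(\ln t/t)^2$. The next result and Theorem \ref{thm:main} prove Theorem \ref{thm:model2} i).

\begin{theorem}\label{thm:plateau}
Let $\kappa$ be given by Proposition \ref{prop:lyap} for $\ell=\delta/4$. Assume \eqref{plateau} with $K\ge6/\kappa$. Then every trajectory of \eqref{sys} satisfies
\[
\frac{\nabla f(x(t))}{\e(t)}\to-x^*\qquad\text{as }t\to+\infty\text{ in }\bigcup_k\big[\tfrac32\,2^k,\,2^{k+1}\big].
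\]
\end{theorem}

\begin{proof}
On the $k$-th plateau, \eqref{lyap} gives $\dot E\le-\kappa Kk2^{-k}E$. For $t\in[\frac322^k,2^{k+1}]$ it follows that
\[
E(t)\le e^{-3k/2}E\big(\tfrac54\,2^k\big)=o(4^{-k})=o(\e(t)).
\]
By \eqref{equiv} and \eqref{descent}, $\|g\|^2\le C\e E=o(\e^2)$. Finally $\nabla f(x)/\e=g/\e-x$ and $x\to x^*$.
\end{proof}

\subsection{Removing the logarithm}\label{sec:pulse}

We now run the critical system, with $\dot\tau=1$ and $\delta>3$, and freeze $\tau$ at geometrically spaced times. While $\tau$ is frozen, the friction increases. Given $K\ge2$, put
\[
T_0=t_0=1,\qquad U_k=T_{k-1}+K^k-K^{k-1},\qquad T_k=U_k+K^k\qquad(k\ge1),
\]
and define
\begin{equation}\label{pulse}
\begin{array}{lll}
\tau(t)=K^{k-1}+t-T_{k-1},\quad&\gamma(t)=\dfrac{\delta}{\tau(t)}&\text{on }[T_{k-1},U_k[\,,\\[3mm]
\tau(t)=K^k,&\gamma(t)=\dfrac{3}{T_k+3\beta-t}+\beta(1-p)\e(t)\quad&\text{on }[U_k,T_k[\,.
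\end{array}
\end{equation}
Then $\e(t)\asymp t^{-2}$, condition (H) holds with $\ell=1$, and both $\gamma$ and $T_{k+1}/T_k$ are bounded. So the next result implies Theorem \ref{thm:model2} ii).

The friction $3/(T-t)$ is that of the continuous model of OGM-G, due to Suh, Roh and Ryu \cite{SRR}. The function $\Phi$ below adapts their Lyapunov function to Hessian-driven damping, and lets us stop before the friction blows up.

\begin{theorem}\label{thm:pulse}
Let $\beta>0$ and $\delta>3$. There is $K_0=K_0(\beta,\delta)$ such that, for $K\ge K_0$, every trajectory of \eqref{sys} with the coefficients \eqref{pulse} satisfies
\[
x(t)\to x^*\ \text{ strongly},\qquad f(x(t))-\min f=o(t^{-2}),\qquad\lim_{k\to+\infty}\frac{\nabla f(x(T_k))}{\e(T_k)}=-x^* .
\]
\end{theorem}

\begin{proof}
a) On $[U_k,T_k]$ the function $\varphi=\varphi_t$ does not depend on $t$. Put $\sigma=T_k+3\beta-t$ and $\vartheta=\beta/\sigma\le\frac13$. The system \eqref{first} becomes
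\begin{equation}\label{frozen}
\dot x=y-\beta g,\qquad\dot y=-\frac3\sigma\,y-(1-3\vartheta)g .
\end{equation}
Hence $\dot W=-\beta\|g\|^2+3\vartheta\ps gy-\frac3\sigma\|y\|^2$, which is nonpositive because $9\vartheta^2\le12\vartheta$. By \eqref{equiv}, $E\le C_1^2E(U_k)$ on $[U_k,T_k]$.

On $[T_k,U_{k+1}]$ the inequality \eqref{lyap} holds for large $k$, and the integral of $1/\tau$ equals $\ln K$. Consequently
\[
E(U_{k+1})\le C_1^2K^{-\kappa}E(U_k)+C\int_{T_k}^{U_{k+1}}G .
\]
Choose $K_0\ge2$ with $C_1^2K_0^{-\kappa}\le\frac12$. Since $G$ is integrable, $E(U_k)\to0$. On $[U_k,U_{k+1}]$ we have $E\le C_1^2E(U_k)+C\int_{T_k}^{+\infty}G$, so $E(t)\to0$. Lemma \ref{lem:cons} gives the first two claims and \eqref{descent}.

b) For $c\in\cH$ and $t\in[U_k,T_k]$, define
\[
\Phi(t)=\frac1{\sigma^3}\Big[(\sigma-2\beta)\big(\varphi(x)-\varphi(c)\big)+\frac{\sigma+\beta}2\|y\|^2+2\ps y{x-c}\Big].
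\]
Differentiating with \eqref{frozen} and $\dot\sigma=-1$, we find
\begin{align*}
\dot\Phi={}&\frac{2(1-3\vartheta)}{\sigma^3}\Big[\varphi(x)-\varphi(c)-\ps g{x-c}\Big]\\
&-\frac{\beta}{\sigma^2}\Big[(1-2\vartheta)\|g\|^2+(2-3\vartheta)\Big\langle g,\frac y\sigma\Big\rangle+\frac32\Big\|\frac y\sigma\Big\|^2\Big].
\end{align*}
The first bracket is nonpositive by convexity. The second is nonnegative, since its discriminant is $(2-3\vartheta)^2-6(1-2\vartheta)=9\vartheta^2-2<0$. Thus $\Phi(T_k)\le\Phi(U_k)$.

Take $c=x(T_k)-hg(T_k)$ with $h=\min(1/L,\beta^2/2)$. At time $T_k$ we have $\sigma=3\beta$, and $2\beta\|y\|^2+2\ps y{x-c}\ge-\|x-c\|^2/(2\beta)$. By \eqref{descent},
\[
27\beta^3\,\Phi(T_k)\ge\Big(\frac{\beta h}2-\frac{h^2}{2\beta}\Big)\|g(T_k)\|^2\ge\frac{\beta h}4\|g(T_k)\|^2 .
\]
At time $U_k$ we have $\sigma\ge K^k$ and $\varphi(x)-\varphi(c)\le F$, and $\|x-c\|$ is bounded uniformly in $k$. By a), $W(U_k)=o(K^{-2k})$. Hence
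\[
\Phi(U_k)\le2K^{-2k}W(U_k)+CK^{-3k}\sqrt{W(U_k)}=o(K^{-4k}).
\]
So $g(T_k)=o(\e(T_k))$, and the last claim follows from $\nabla f(x)/\e=g/\e-x$.
\end{proof}

\section{Sharpness of the rates for power laws}\label{sec:sharp}

By \eqref{Mexact}, when $r\le\frac43$ the order $t^{-r}$ is attained by every $f$ with $x^*\ne0$. It remains to treat the exponents $1$ and $1+\frac r4$, and the weight $t^{1+r/2}$. One example does this.

\subsection{A trajectory with slowly decaying gradients}

\begin{theorem}\label{thm:lower}
Let $\e(t)=t^{-r}$ with $0<r\le2$, and let $\beta,\delta,L>0$. On $\cH=\R\times L^2(\R)$ there is a convex function $f$, with $L$-Lipschitz gradient and $\argmin f\neq\emptyset$, which has the following property. For some $t_0>1$, $c>0$ and some trajectory of \eqref{sys}, we have $\|\nabla f(x(t))\|\ge ct^{-r}$, and $n(t):=\min(\|\nabla f(x(t))\|,\|g(t)\|)$ satisfies
\begin{equation}\label{lower}
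n(t)\ge\frac{c}{t^{1+r/4}\ln t}\quad\text{for all }t\ge t_0,\qquad n(t)\ge\frac c{t\ln t}\quad\text{for }t=4^k\ge t_0 .
\end{equation}
\end{theorem}

The first bound holds at all times, so it also applies to the smallest gradient up to time $t$. It shows that the weight $t^{1+r/2}$ cannot be replaced by $t^{1+r/2}\ln t$.

We prescribe the trajectory and then find $f$ by convex interpolation. This is a usual method in worst-case analysis \cite{THG}; it is combined with an auxiliary scalar coordinate in \cite{PS}, for the strongly convex Nesterov method. We use the following theorem.

\begin{lemma}[Azagra, Le Gruyer and Mudarra {\cite[Theorem 2.4]{ALM}}]\label{lem:ext}
Let $X\subset\cH$, $\phi:X\to\R$, $P:X\to\cH$ and $L>0$. Suppose that
\[
\phi(x')-\phi(x)-\ps{P(x)}{x'-x}\ge\frac1{2L}\|P(x')-P(x)\|^2\qquad\text{for all }x,x'\in X .
\]
Then there is a convex $f:\cH\to\R$ with $L$-Lipschitz gradient such that $f=\phi$ and $\nabla f=P$ on $X$.
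\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first choose a small $\eta>0$, and then a large $t_0$ depending on $\eta$. In Steps 1 to 4, the constants $c,C>0$ and those in $\cO(\cdot)$ do not depend on $\eta$ or $t_0$.

\smallskip
\emph{Step 1: a parametrization of the solutions.} Put $A=\delta\sqrt\e+p\beta\e$ and $B=\e+p\beta\dot\e$. With $P(t)=\nabla f(x(t))$, equation \eqref{sys} reads
\begin{equation}\label{lin}
\dot x=Y-\beta P,\qquad\dot Y=-A\dot x-Bx-P .
\end{equation}
Let $J=\beta(B-\dot A)$. Since $r\le2$,
\begin{equation}\label{coef}
A^{(j)}=\cO(t^{-\frac r2-j}),\qquad B^{(j)},\,J^{(j)}=\cO(t^{-r-j})\qquad(j\ge0).
\end{equation}
Given any smooth curve $q$ in $\cH$, define
\begin{equation}\label{flat}
x=\frac{q+\beta\dot q}{1-\beta A+\beta J},\qquad Y=\dot q-Jx,\qquad P=-\frac{\dot Y+AY+Bx}{1-\beta A}.
\end{equation}
Then $q=(1-\beta A)x-\beta Y$. Differentiating this identity gives
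\[
(1-\beta A)\dot x=Y+\beta(\dot Y+Bx)=(1-\beta A)(Y-\beta P).
\]
This is the first equation of \eqref{lin}, and the second follows from the definition of $P$.

We will choose $q=(q_1,q_2)$ so that
\begin{equation}\label{goal}
D(s,t):=\int_t^s\ps{P(\sigma)-P(t)}{\dot x(\sigma)}\,d\sigma\ \ge\ \frac1{4\eta}\|P(s)-P(t)\|^2\qquad(s,t\ge t_0).
\end{equation}
Subscripts $1,2$ refer to the two factors of $\cH$, so that $D=D_1+D_2$. We write
\[
a=\min(s,t),\quad b=\max(s,t),\quad\Lambda=a^{-r/2}\min(b-a,a),\quad v(t)=\frac{\eta}{t\ln t}.
\]

\emph{Step 2: the scalar coordinate.} Take $q_1=1-1/\ln t$. By \eqref{coef} and \eqref{flat}, $x_1\to1$ and $Y_1^{(j)}=o(t^{-r/2-j})$ for $j\le2$, and
\[
\dot x_1\sim\frac1{t\ln^2t},\qquad P_1\sim-t^{-r},\qquad\dot P_1\sim rt^{-r-1}.
\]
The number $D_1(s,t)$ is the integral of the positive function $\dot P_1(\sigma')\dot x_1(\sigma)$ over one of the two triangles into which the diagonal cuts $[a,b]^2$. Restricting to $\sigma,\sigma'\le2a$ gives the first bound below. The inequality $\dot x_1\ge\dot P_1/\eta$, valid for large $t_0$, gives the second:
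\begin{equation}\label{D1}
D_1\ge c\,\eta^{-2}v(a)^2\Lambda^2,\qquad D_1\ge\frac1{2\eta}|P_1(s)-P_1(t)|^2 .
\end{equation}

\emph{Step 3: the oscillating coordinate.} It has speed close to $v$, and frequency
\[
\omega(t)=t^{-r/4}+\sum_{k\ge1}\omega_k(t),\qquad\omega_k(t)=\frac{\eta^2}{\sqrt{1+\eta^6(t-4^k)^2}} .
\]
We have $\omega_k\le\min\big(\eta^2,\frac1{\eta|t-4^k|}\big)$, $\int_\R\omega_k^2=\pi\eta$ and $|\omega_k^{(j)}|\le C_j\eta^j\omega_k^{j+1}$. For $a\ge t_0$, at most two of the numbers $4^k$ lie in $[a/2,4a]$. On $[a,2a]$, the remaining $\omega_k$ add up to at most $C\ln a/(\eta a)\le a^{-r/4}$. It follows that
\begin{gather}
t^{-1}\le t^{-r/2}\le\omega^2,\qquad\omega\le\eta,\qquad|\omega^{(j)}|\le C\eta\,\omega^{j+1}\quad(1\le j\le3),\label{om1}\\
\int_a^b\omega^2\le C\big(\eta+a^{-r/2}(b-a)\big)\qquad\text{if }a\le b\le2a .\label{om2}
\end{gather}

Fix $\psi\in\cC_c^\infty(]0,1[)$ with $\|\psi'\|_{L^2}=1$, and let $\xi(\theta)=\psi(\cdot-\theta)\in L^2(\R)$. The norms $\|\xi^{(j)}\|$ are positive constants, and $\|\xi'\|=1$. Integration by parts gives $\ps{\xi''(\theta)}{\xi(\theta')}=-\ps{\xi'(\theta)}{\xi'(\theta')}$. Hence
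\begin{equation}\label{xi}
\ps{\xi''(\theta)}{\xi(\theta')-\xi(\theta)}=\frac12\|\xi'(\theta')-\xi'(\theta)\|^2\ge c|\theta'-\theta|^2\qquad\text{if }|\theta'-\theta|\le1 .
\end{equation}
The inequality holds because $\|\xi'(h)-\xi'(0)\|/h$ is continuous and positive on $]0,1]$, with limit $\|\psi''\|_{L^2}>0$ at $0$.

Set $\theta(t)=\int_{t_0}^t\omega$, $\rho=v/\omega$, and $q_2=\rho\,\xi(\theta)$. By \eqref{om1}, $|\rho^{(j)}|\le C\eta\omega^j\rho$ for $1\le j\le3$. Thus
\[
q_2^{(j)}=\rho\omega^j\big(\xi^{(j)}(\theta)+\cO(\eta)\big)\qquad(0\le j\le3).
\]
By \eqref{coef} and \eqref{om1}, $A^{(j)}=\cO(\omega^{2+2j})$ and $B^{(j)},J^{(j)}=\cO(\omega^{4+2j})$. So \eqref{flat} gives
\begin{equation}\label{exp}
\begin{gathered}
x_2^{(j)}=\rho\omega^j\big(\xi^{(j)}(\theta)+\cO(\eta)\big),\qquad Y_2^{(j)}=v\omega^j\big(\xi^{(j+1)}(\theta)+\cO(\eta)\big)\qquad(j\le2),\\
P_2^{(j)}=-v\omega^{j+1}\big(\xi^{(j+2)}(\theta)+\cO(\eta)\big)\qquad(j\le1).
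\end{gathered}
\end{equation}
Each of these vectors is a linear combination of derivatives of $\xi$ at $\theta(t)$. It is therefore supported in $[\theta(t),\theta(t)+1]$.

\smallskip
\emph{Step 4: proof of \eqref{goal}.} Let $h=\theta(b)-\theta(a)$. By \eqref{exp} and $\omega\le\eta$,
\begin{equation}\label{dP}
\|P_2(s)-P_2(t)\|\le C\eta\,v(a)\min(h,1).
\end{equation}
We claim that
\begin{equation}\label{claim}
D_2+\tfrac12D_1\ge c\,v(a)^2\min(h,1)^2 .
\end{equation}

$\bullet$ Suppose $h\le1$. By \eqref{om1}, the derivatives of $\ln v$ and $\ln\omega$ with respect to $\theta$ are $\cO(\eta)$. So $v$ and $\omega$ are constant on $[a,b]$ up to a factor $1+\cO(\eta)$. In
\[
D_2=\int_t^s\int_t^\sigma\ps{\dot P_2(\sigma')}{\dot x_2(\sigma)}\,d\sigma'd\sigma
\]
we insert \eqref{exp} and take $\theta$ as the variable in both integrals. This gives
\[
D_2=v(a)^2\Big[-\int_{\theta(t)}^{\theta(s)}\ps{\xi''(\theta)-\xi''(\theta(t))}{\xi'(\theta)}\,d\theta+\cO(\eta h^2)\Big].
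\]
Since $\ps{\xi''}{\xi'}=0$, the bracket equals $\ps{\xi''(\theta(t))}{\xi(\theta(s))-\xi(\theta(t))}+\cO(\eta h^2)$. For small $\eta$, \eqref{claim} follows from \eqref{xi} and $D_1\ge0$.

$\bullet$ Suppose $h>1$, and let $I=\int_a^b\omega^2v^2$. Since $|\dot v|\le2v/t\le2\omega^2v$, we have $0\le v(a)^2-v(b)^2\le4I$. By \eqref{lin} and \eqref{exp},
\[
\frac{d}{dt}\frac12\|Y_2\|^2=-\ps{P_2}{\dot x_2}+\cO(\omega^2v^2),\qquad\|Y_2\|^2=v^2(1+\cO(\eta)).
\]
Hence $\int_t^s\ps{P_2}{\dot x_2}=\cO(\eta v(a)^2+I)$. Next, $P_2(t)$ and $x_2(s)$ have disjoint supports, so
\[
-\ps{P_2(t)}{x_2(s)-x_2(t)}=\ps{P_2(t)}{x_2(t)}=v(t)^2(1+\cO(\eta)).
\]
Adding these two relations gives $D_2\ge v(a)^2(1-C\eta)-CI$.

We also have $I\le Cv(a)^2(\eta+\Lambda)$. For $b\le2a$ this follows from \eqref{om2}. For $b>2a$, apply \eqref{om2} on the intervals $[2^ja,2^{j+1}a]$ and sum, using $v(2^ja)^2\le4^{-j}v(a)^2$. With \eqref{D1}, we obtain
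\[
D_2+\tfrac12D_1\ge v(a)^2\big(1-C\eta-C\Lambda+c\eta^{-2}\Lambda^2\big).
\]
The minimum over $\Lambda$ of the last two terms is $-\cO(\eta^2)$. So \eqref{claim} holds for small $\eta$.

By \eqref{dP} and \eqref{claim}, $D_2+\frac12D_1\ge\frac1{4\eta}\|P_2(s)-P_2(t)\|^2$ for small $\eta$. Adding half of the second inequality in \eqref{D1} proves \eqref{goal}.

\smallskip
\emph{Step 5: conclusion.} The curve $x$ is injective, because $x_1$ is increasing. Put $\phi(x(t))=\int_{t_0}^t\ps P{\dot x}$. By \eqref{goal} and Lemma \ref{lem:ext}, there is a convex $f$ with $2\eta$-Lipschitz gradient such that $\nabla f(x(t))=P(t)$. We may assume $2\eta\le L$. By \eqref{lin}, $x$ is a trajectory of \eqref{sys}. Since $x(t)\to(1,0)$ and $P(t)\to0$, the point $(1,0)$ minimizes $f$.

Finally $|P_1|\ge ct^{-r}$. By \eqref{exp} and $\e\le\omega^4$, both $\|P_2\|$ and $\|P_2+\e x_2\|$ are at least $cv\omega$. Since $\omega(t)\ge t^{-r/4}$ and $\omega(4^k)\ge\eta^2$, this gives \eqref{lower}.
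\end{proof}

\subsection{The case of twice differentiable functions}

The next statement completes the proof of Theorem \ref{thm:model1}. It shows that the exponents remain sharp under the assumptions of \cite{ABCR2}.

\begin{corollary}
Let $\e(t)=t^{-r}$ with $0<r\le2$, and let $\beta,\delta>0$. On a separable Hilbert space there are a convex $\cC^2$ function $f$ with Lipschitz gradient and $\argmin f\ne\emptyset$, a trajectory of \eqref{sys} on $[1,+\infty[$, and times $s_k\to+\infty$ such that
\begin{equation}\label{lower2}
n(t)>\frac1{t^{1+r/4}\ln^2t}\quad\text{on }[s_k,2s_k],\qquad n(s_k)>\frac1{s_k\ln^2s_k}.
\end{equation}
\end{corollary}

\begin{proof}
Fix $k\ge1$, and take the function $\phi$ and the trajectory $x$ given by Theorem \ref{thm:lower} for $L=2^{-k}$. Add to $\phi$ the term $2^{-k-1}\operatorname{dist}(\cdot,\mathcal B)^2$, where $\mathcal B$ is a ball containing the trajectory. Now $\phi$ is coercive and $\nabla\phi$ is $2^{1-k}$-Lipschitz. The system \eqref{first} is globally Lipschitz in $(x,y)$, so $x$ extends backwards to $t=1$.

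Replacing $(\phi,x)$ by $(\mu^2\phi(\cdot/\mu),\mu x)$ preserves the equation and the Lipschitz constant, and multiplies $n$ by $\mu$. Taking $\mu>0$ small, we may assume
\[
\|x(1)\|+\|\dot x(1)\|\le2^{-k},\qquad\inf\{\phi(w):\|w\|\ge2^{-k}\}>\phi(0).
\]
By \eqref{lower}, the inequalities \eqref{lower2} hold when $s_k\ge k$ is a large enough power of $4$.

Let $\Pi_m$ be orthogonal projections of finite rank that converge strongly to the identity. Restrict $\phi$ to the range of $\Pi_m$ and convolve it with a mollifier of radius $1/m$. This gives a convex $\cC^\infty$ function $\phi_m$ with $2^{1-k}$-Lipschitz gradient, and $\nabla\phi_m\circ\Pi_m\to\nabla\phi$ uniformly on compact sets. Consider the trajectory for $\phi_m$ with data $(\Pi_mx(1),\Pi_m\dot x(1))$. By Gronwall's lemma applied to \eqref{first}, it converges to $x$ uniformly on $[1,2s_k]$, and the gradients along it converge too. So for large $m$ it satisfies \eqref{lower2}. For large $m$ we also have $\phi_m>\phi_m(0)$ outside the ball of radius $2^{1-k}$, so $\phi_m$ has a minimizer in that ball. Fix such an $m$, let $f_k=\phi_m-\min\phi_m$, and let $\cH_k$ be the range of $\Pi_m$.

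On the Hilbert sum of the spaces $\cH_k$, define $f(w)=\sum_kf_k(w_k)$. This series and its first two derivatives converge uniformly on bounded sets. So $f$ is convex and $\cC^2$, with Lipschitz gradient. The minimizers and the initial data of the blocks are square summable, and the system \eqref{sys} decouples. The $k$-th block then gives \eqref{lower2}.
\end{proof}

\section{Existence of solution trajectories}\label{sec:exist}

\begin{proposition}
Assume $(\mathcal A)$, and let $\gamma$ be measurable and locally bounded. For all initial data $(x(t_0),\dot x(t_0))$, the system \eqref{sys} has a unique trajectory on $[t_0,+\infty[$.
\end{proposition}

\begin{proof}
The right side of \eqref{first} is measurable in $t$. It is bounded and Lipschitz in $(x,y)$ on bounded sets, locally uniformly in $t$. So there is a unique maximal solution. Let $V=\varphi_t(x)-\min f+\frac12\|y\|^2$, so that $\|x\|^2\le2V/\e$. On any bounded time interval, \eqref{first} gives
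\[
\dot V\le-\beta\|g\|^2+C\|y\|\big(\|y\|+\|g\|+\|x\|\big)\le C'V .
\]
Thus $(x,y)$ stays bounded on bounded intervals, and the solution is global.
\end{proof}

\section{Conclusion, open questions}\label{sec:concl}

Along (TRISH), the gradient is the sum of the Tikhonov term $-\e x$ and of the residual $g$. For $\e(t)=t^{-r}$, the first term fixes the worst-case exponent up to $r=1$ pointwise, and up to $r=\frac43$ in quadratic mean. Beyond these thresholds the residual fixes it. Plateaus of $\e$ give the residual time to decay, and this leads to the order $t^{-2}$.

Three questions remain open. Our lower bounds use an infinite-dimensional space, and we do not know the rate of the smallest gradient in a fixed finite dimension. We have not shown that the factor $\ln^2t$ is necessary when the friction is exactly $\delta\sqrt\e$. Finally, all our results are in continuous time, and it would be useful to have an explicit algorithm with the three properties of Theorem \ref{thm:pulse}.

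\end{document}
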